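# Two-Stage Distributionally Robust Optimization on Gaussian Scenarios: the Feasibility Threshold and the Exact Limit under Mean–Covariance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for two-stage distributionally robust optimization (DRO) work on finitely many scenarios, which are often drawn at random. We determine what problem is then being solved when there are $N$ independent Gaussian scenarios in $\mathbb R^d$ and $d/N\to\delta\in(0,\infty)$. The ambiguity set fixes the mean at that of the sampling distribution and bounds the covariance by $\gamma$ times the sampling covariance. We find an explicit threshold $\gamma^*(\delta)$. Below it the discretized ambiguity set is empty with high probability. Above it the set satisfies the Slater type condition with a constant independent of the dimension. In the latter case the discretized worst-case expectation of any uniformly integrable cost is asymptotically given by a deterministic formula. This formula is the classical dual of the moment problem, with extra Gaussian coordinates that may be displaced by a vector whose second moment matrix is at most $\delta I$. Under a Lipschitz condition the convergence is uniform over $o(d)$ first-stage variables, which identifies the limit of the two-stage problem.

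**Key Words.** Distributionally robust optimization, matrix moment conditions, discrete approximation, Slater type condition, random semidefinite program, phase transition

## 1 Introduction

The subject of this paper is the two-stage DRO problem

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[h(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$, $\xi$ takes values in $\mathbb R^d$, and $h(x,\xi)$ is the first-stage cost plus the optimal value of the second-stage problem. The ambiguity set $\mathcal P$ consists of the distributions with mean $\mu$ and covariance at most $\gamma\Sigma$, where $\Sigma\succ0$ and $\gamma>0$. Sets of this kind go back to Scarf [17] and Delage and Ye [6].

A scenario-based algorithm keeps only the members of $\mathcal P$ supported on given points $\xi_1,\dots,\xi_N$. We draw these independently from $\mathcal N(\mu,\Sigma)$. After an affine change of variables, $\mu=0$ and $\Sigma=I$. The discretized set and its worst-case expectation are

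$$\mathcal P_N:=\Big\{p\in\mathbb R^N_+:\sum_ip_i=1,\ \sum_ip_i\xi_i=0,\ \sum_ip_i\xi_i\xi_i^T\preceq\gamma I\Big\},\qquad \vartheta_N(h):=\sup_{p\in\mathcal P_N}\sum_ip_ih(\xi_i).\tag{1.2}$$

Chen, Sun and Xu [4] give a parallel decomposition method for such discretized problems. They test it on mean–covariance sets with 100 and 1000 random scenarios in dimension 10. Their error bound assumes a bounded support and a Slater type condition on the scenarios, and they show by example that this condition depends on which scenarios are chosen. Like the related results in [12, 21], their analysis needs the scenarios to cover the support finely, which takes exponentially many points in $d$. Two questions remain when $N$ is a moderate multiple of $d$. When does the Slater type condition hold? And what is the discretized problem close to?

Some special cases are understood. Without the covariance bound, $\mathcal P_N$ becomes nonempty at $N\sim2d$ by Wendel's theorem [20]. Hayakawa, Oberhauser and Lyons [9] match polynomial moments exactly on random nodes; for the first two moments their bound on $N$ has order $d^2$. Gordon's inequality [8] and the convex Gaussian min-max theorem [19] give exact asymptotics when the data enter linearly, and [22, 23] are recent extensions. In (1.2) the data enter quadratically, and the multiplier is a matrix of unrestricted rank. Random semidefinite programs with diagonal constraints are studied in [7, 14], and by nonrigorous methods of statistical physics in [10]. We know of no exact result for (1.2) in the regime $d/N\to\delta\in(0,\infty)$.

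Our results for this regime are the following.

- **The threshold** (Theorem 3.1). Let $G$ be standard normal. With $\pi=\pi(G)$ ranging over nonzero functions with values in $[0,1)$, put
$$\gamma^*(\delta):=\inf\Big\{\frac{\delta+\mathbb E[\pi/(1-\pi)]}{\mathbb E\pi}\ :\ \mathbb E[\pi G]\ge\sqrt{\delta\,\mathbb E\pi^2}\Big\}.\tag{1.3}$$
This is finite exactly when $\delta<1/2$. With probability tending to one, $\mathcal P_N$ is empty if $\gamma<\gamma^*(\delta)$, and satisfies the Slater type condition with a dimension-free constant if $\gamma>\gamma^*(\delta)$.

- **The limit** (Theorem 3.2). For $\xi\sim\mathcal N(0,I_d)$ put
$$\rho_\delta(h):=\inf\big\{c+\gamma\operatorname{tr}Y:\ Y\succeq0,\ \ c+s^TZ+Z^TYZ\ge h(\xi)\text{ a.s.}\big\},\qquad Z:=(\xi,G+v).\tag{1.4}$$
The infimum is over $(c,s,Y)$, over $m\ge1$, and over all pairs of random vectors in $\mathbb R^m$ such that $G\sim\mathcal N(0,I_m)$ is independent of $\xi$ and $\mathbb E[vv^T]\preceq\delta I_m$. If $\gamma>\gamma^*(\delta)$, then $\vartheta_N(h)-\rho_\delta(h)\to0$ in probability for every uniformly integrable sequence of costs. For Lipschitz dependence on $n=o(d)$ bounded first-stage variables, the convergence is uniform in $x$.

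Without the coordinates $G+v$, and for continuous $h$, (1.4) is the usual dual of the inner problem in (1.1). The displacement $v$ therefore accounts for the whole effect of the discretization.

The proof uses the fact that the discretized problem is convex and can be solved with polylogarithmically many matrix–vector products. Any such computation sees only displaced Gaussian coordinates, which gives the lower bound. Conversely, convexity lets us replace any displacement by one that such a computation can produce.

Several ingredients are borrowed. We use Gaussian conditioning [2, 3], matrix multiplicative weights [1], and the incremental constructions of [13, 16]. Displacements of size $\sqrt\delta$ appear in Montanari and Zhou's Wasserstein bound for one-dimensional projections of a Gaussian sample [15]. The reduction of a general cost to finitely many directions is in the spirit of [5].

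The results are asymptotic and are proved for Gaussian scenarios only. The case $\gamma=\gamma^*(\delta)$ is left open.

Section 2 finds the limit of a general semidefinite packing problem. Section 3 applies it to the ambiguity set and to the two-stage problem. Two technical lemmas are proved in the appendix.

## 2 A semidefinite packing problem with Gaussian data

Throughout, $d\to\infty$ and $d/N\to\delta\in(0,\infty)$. We write "w.h.p." for "with probability tending to one", and we enlarge probability spaces when needed. The Euclidean norm is $|\cdot|$. For a random vector $Z$ let $\|Z\|:=\sup_{|b|=1}(\mathbb E(b^TZ)^2)^{1/2}$.

Data indexed by $i\le N$ are regarded as random variables under the empirical law, whose expectation is $\mathbb E_N$. In particular $\mathbb R^N$ carries the inner product $\langle u,w\rangle:=N^{-1}\sum_iu_iw_i$. A standard Gaussian $N\times d$ matrix $\Gamma$ then has adjoint $\Gamma^*=\Gamma^T/N$ and norm $1+\sqrt\delta+o_P(1)$.

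### 2.1 Preliminaries on displacements

Let $M:=2/\delta$. For a square integrable random vector $Z$ and a random variable $f$ with values in $[0,B]$, define

$$F(Z,f):=\min_{Y\succeq0}\ \big\{\operatorname{tr}Y+M\,\mathbb E(f-Z^TYZ)_+\big\}.\tag{2.1}$$

This is invariant under rotations of $Z$ and does not increase when coordinates are appended to $Z$. A minimizer has $\operatorname{tr}Y\le MB$. Diagonalizing it and applying the Cauchy–Schwarz inequality gives

$$|F(Z,f)-F(Z',f')|\le M\,\mathbb E|f-f'|+M^2B\,\|Z-Z'\|\,\|Z+Z'\|.\tag{2.2}$$

Let $F_N(z_i,f_i)$ denote (2.1) under the empirical law. By semidefinite duality,

$$F_N(z_i,f_i)=\max\Big\{\langle w,f\rangle:\ 0\le w_i\le M,\ \ N^{-1}\sum_iw_iz_iz_i^T\preceq I\Big\}.\tag{2.3}$$

The matrix inequality implies $w_i\le N/|z_i|^2$. So if $z_i$ contains the $i$th row of $\Gamma$, the bounds $w_i\le M$ are redundant w.h.p.

**Definition 2.1** A *displacement* for $(a,f)$ is a pair $(G,v)$ of random vectors in some $\mathbb R^m$ such that $G\sim\mathcal N(0,I_m)$ is independent of $(a,f)$ and $\mathbb E[vv^T]\preceq\delta I_m$. We put

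$$\Lambda(a,f):=\inf_{(G,v)}F\big((a,G+v),f\big).$$

A displacement is *sequential* if $v_l=\sqrt\delta\,\varphi_l(a,f,G_0,G_1,\dots,G_{l-1})$ for each $l$. Here the $\varphi_l$ must be orthonormal in $L^2$, and $G_0$ is a further standard normal variable independent of $(a,f,G)$.

**Lemma 2.1** *The following assertions hold.*

*(i) Given a displacement and an integrable $D\ge0$, one can append to $G+v$ a displaced coordinate $z'$ with $(\mathbb ED/\delta)z'^2\ge D$ a.s. Consequently, $\Lambda(a,f)$ is the infimum of $\operatorname{tr}Y$ over all displacements and all $Y\succeq0$ such that $Z^TYZ\ge f$ a.s., where $Z=(a,G+v)$.*

*(ii) $|\Lambda(a,f)-\Lambda(a',f')|\le M\,\mathbb E|f-f'|+M^2B\|a-a'\|(\|a+a'\|+2+2\sqrt\delta)$.*

*(iii) Appending to $a$ a standard Gaussian vector independent of $(a,f)$ does not change $\Lambda$.*

**Proof.** (i) We may assume $\mathbb ED>0$. Take a new standard normal $G'$ and put $v':=\operatorname{sign}(G')(\delta D/\mathbb ED)^{1/2}$ and $z':=G'+v'$. Then $\mathbb Ev'^2=\delta$, $\mathbb E[v'v]=0$ and $z'^2\ge v'^2$. For the second claim take $D=(f-Z^TYZ)_+$ and use $1/\delta\le M$.

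(ii) Given a displacement for $(a,f)$, realize $(a',f')$ conditionally independently of $(G,v)$ given $(a,f)$. Then $G$ is independent of $(a',f')$, and (2.2) applies.

(iii) The same gluing shows that appending coordinates cannot increase $\Lambda$. Conversely, the appended vector can be counted as a part of $G$ with zero displacement. ■

The next lemma uses the fact that quadratic forms can be averaged.

**Lemma 2.2 (Sequential displacements suffice)** *The infimum defining $\Lambda(a,f)$ is unchanged if it is restricted to sequential displacements.*

**Proof.** Fix a displacement in $\mathbb R^m$ and $Y\succeq0$ with $Z^TYZ\ge f$ a.s., where $Z=(a,G+v)$. By Lemma 2.1(i), it suffices to find sequential displacements on which $F$ exceeds $\operatorname{tr}Y$ by an arbitrarily small amount.

*Step 1.* We construct scalar variables $\varphi_l,\eta_l$ and vectors $u_l\in\mathbb R^m$ recursively. Let $\mathcal G_l:=\sigma(a,f,\eta_1,\dots,\eta_l)$ and

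$$\bar v_l:=\mathbb E[v\mid\mathcal G_{l-1}]-\sqrt\delta\sum_{j<l}u_j\varphi_j.$$

Stop if $\bar v_l=0$. Otherwise let $\varphi_l$ be the coordinate of $\bar v_l$ of largest $L^2$ norm, normalized, and put $u_l:=\mathbb E[v\varphi_l]/\sqrt\delta$.

The $\varphi_j$ are orthonormal, so Bessel's inequality gives $\sum_{j\le l}u_ju_j^T\preceq I$. We can therefore choose $\eta_l$ so that $(G,\eta_1,\dots,\eta_l)$ is jointly Gaussian and independent of $(a,f)$, the $\eta_j$ are independent standard normal, and $\mathbb E[G\eta_j]=u_j$. Since $\mathbb E|\bar v_l|^2\le m\delta|u_l|^2$ and $\sum_l|u_l|^2\le m$, we can choose $K$ so that $\bar v_{K+1}$ is as small in $L^2$ as we wish.

*Step 2.* Put $Q:=\sum_{l\le K}u_lu_l^T$, $z_l:=\eta_l+\sqrt\delta\varphi_l$ and $\bar Z:=(a,\sum_{l\le K}u_lz_l)$. Then

$$\mathbb E[Z\mid\mathcal G_K]=\bar Z+(0,\bar v_{K+1}),\qquad Z-\mathbb E[Z\mid\mathcal G_K]=(0,R+R').$$

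Here $R:=G-\sum_lu_l\eta_l$ is independent of $\mathcal G_K$ and has covariance $I-Q$. The vector $R':=v-\mathbb E[v\mid\mathcal G_K]$ satisfies $\mathbb E[R'R'^T]\preceq\delta(I-Q)$, again by Bessel's inequality.

Let $Y_2$ be the lower right $m\times m$ block of $Y$, and let $t:=\operatorname{tr}(Y_2(I-Q))$. By the conditional Minkowski inequality, there is a $\mathcal G_K$-measurable $\psi\ge0$ with $\mathbb E\psi^2\le\delta$ and

$$\mathbb E[(R+R')^TY_2(R+R')\mid\mathcal G_K]\le t(1+\psi)^2.$$

Increasing $\psi$, we may assume $\mathbb E\psi^2=\delta$. Taking conditional expectations in $f\le Z^TYZ$ shows that

$$\mathbb E\big(f-\bar Z^TY\bar Z-t(1+\psi)^2\big)_+$$

can be made arbitrarily small by the choice of $K$. Moreover, $\bar Z^TY\bar Z$ is a positive semidefinite form in $(a,z_1,\dots,z_K)$ with trace $\operatorname{tr}Y-t$.

*Step 3.* It remains to approximate $(1+\psi)^2$ by a form of trace one. Take new independent standard normals $\eta_0',\dots,\eta'_{J^2}$ and append the coordinates $z'_l:=\eta'_l+\psi\eta'_{l-1}$ for $1\le l\le J^2$. The resulting displacement is sequential, with $G_0=\eta_0'$.

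Cut the new coordinates into $J$ consecutive blocks of length $J$, and let $S_j$ be the $j$th block sum divided by $\sqrt J$. Then $S_j=(1+\psi)\bar\eta_j$ up to an error of $L^2$ norm $\sqrt{2\delta/J}$. The $\bar\eta_j$ are independent standard normals, independent of $\psi$. Hence $J^{-1}\sum_jS_j^2\to(1+\psi)^2$ in $L^1$ as $J\to\infty$, and this form has trace one. ■

### 2.2 Adaptive matrix–vector products

Let $\Gamma$, with rows $\zeta_i$, be independent of a $\sigma$-field $\mathcal F_0$. Consider a procedure with $K$ rounds, where $K^2/N\to0$. In round $l$ it first chooses a unit vector $e_l\in\mathbb R^N$ orthogonal to the earlier ones and observes $\Gamma^*e_l$. It then chooses a unit vector $b_l\in\mathbb R^d$ orthogonal to the earlier ones and observes $\Gamma b_l$.

Each choice may depend on $\mathcal F_0$, on the earlier observations, and on those vectors $r_j,g_j$ below that are already defined. By Gram–Schmidt orthogonalization, any adaptive computation with $K$ products by $\Gamma$ or $\Gamma^*$ can be put in this form.

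**Lemma 2.3 (cf. [2, 3])** *One can define $r_l\sim\mathcal N(0,I_d/N)$ on observing $\Gamma^*e_l$, and $g_l\sim\mathcal N(0,I_N)$ on observing $\Gamma b_l$, each independent of the history before that observation, such that*

$$\sum_{l\le K}\Big\|\Gamma b_l-g_l-\sum_{j\le K}(r_j^Tb_l)e_j\Big\|^2=o_P(1).\tag{2.4}$$

*The Gram matrix of $r_1,\dots,r_K$ is $\delta I+o_P(1)$ in operator norm.*

**Proof.** At any stage let $P$ and $P'$ be the projections onto the spans of the $e_j$ and of the $b_j$ whose products have been observed. Given the history, $(I-P)\Gamma(I-P')$ is distributed as the same compression of an independent Gaussian matrix. With new independent $r'\sim\mathcal N(0,I_d/N)$ and $g'\sim\mathcal N(0,I_N)$, put

$$r_l:=(I-P')\Gamma^*e_l+P'r',\qquad g_l:=(I-P)\Gamma b_l+Pg'.$$

These have the stated conditional laws. For $j\le l$ we have $\langle e_j,\Gamma b_l\rangle=r_j^Tb_l$, and so

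$$\Gamma b_l=g_l+\sum_{j\le l}\big(r_j^Tb_l-\langle e_j,g_l\rangle\big)e_j.$$

The variables $\langle e_j,g_l\rangle$ for $j\le l$, and $r_j^Tb_l$ for $j>l$, are $\mathcal N(0,1/N)$. Hence the sum in (2.4) has expectation $K^2/N$. The entries of the Gram matrix have variance $O(1/N)$, which gives the last claim. ■

Now fix a pair $(a,f)$ with $a\in\mathbb R^k$ square integrable and $0\le f\le B$. Let $(a_i,f_i)$ be independent copies that are $\mathcal F_0$-measurable.

**Lemma 2.4 (Few products see only displacements)** *Let $V:=(b_1,\dots,b_K)$, where $K\to\infty$ and $K^2/N\to0$. Then*

$$F_N\big((a_i,V^T\zeta_i),f_i\big)\ge\Lambda(a,f)-o_P(1).$$

**Proof.** By Lemma 2.3, $V^T\zeta_i=g^i+v^i$. The $g^i\in\mathbb R^K$ are independent standard Gaussian vectors, independent of $\mathcal F_0$. Under the empirical law, $\|v\|\le\sqrt\delta+o_P(1)$.

Fix $m$, and let $Y$ be a minimizer in (2.1) for these data. Let $Y'$ be the average of $m$ independent matrices $yy^T$ with $y\sim\mathcal N(0,Y)$. Taking expectations over these samples only,

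$$\mathbb E\operatorname{tr}Y'=\operatorname{tr}Y,\qquad\mathbb E|z^TY'z-z^TYz|\le\sqrt{2/m}\,z^TYz\quad\text{for every }z.\tag{2.5}$$

So w.h.p. some $Y'$ of rank at most $m$ is optimal within $C/\sqrt m$, where $C$ does not depend on $m$ or $d$. Thus there is a $K\times m$ matrix $O$ with orthonormal columns such that

$$F_N\big((a_i,O^Tg^i+O^Tv^i),f_i\big)\le F_N\big((a_i,V^T\zeta_i),f_i\big)+C/\sqrt m.\tag{2.6}$$

Let $\mathsf{dl}(O)$ be the 2-Wasserstein distance between the empirical law of $(a_i,f_i,O^Tg^i)$ and $\operatorname{law}(a,f)\otimes\mathcal N(0,I_m)$. We claim that $\sup_O\mathsf{dl}(O)=o_P(1)$.

For fixed $O$, this distance is an $N^{-1/2}$-Lipschitz function of $(g^i)_{i\le N}$. Its conditional mean given $\mathcal F_0$ does not depend on $O$ and is $o_P(1)$. By Gaussian concentration, it exceeds that mean by $\varepsilon$ with probability at most $e^{-N\varepsilon^2/2}$. The matrices $O$ have an $\varepsilon$-net of size $e^{o(N)}$ in Frobenius norm. Also, $\mathsf{dl}$ is 2-Lipschitz in $O$ w.h.p., because the empirical norm of $(g^i)$ tends to one. A union bound proves the claim.

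Now couple a uniform index $i$ optimally with a vector $(a,f,G)$ of the limiting law. After multiplication by a factor $1-o_P(1)$, the vector $O^Tv^i$ forms a displacement together with $G$. By (2.2), the left side of (2.6) is at least $\Lambda(a,f)-o_P(1)$. Let $m\to\infty$. ■

### 2.3 The limit of the packing problem

**Proposition 2.1** *Let $(a_i,f_i)$ be independent copies of a fixed pair as above, independent of $\Gamma$. Let $z_i:=(a_i,\zeta_i)$. Then $F_N(z_i,f_i)\to\Lambda(a,f)$ in probability.*

**Proof.** Write $\Lambda=\Lambda(a,f)$.

*Upper bound.* Fix a sequential displacement $(G,v)$ in $\mathbb R^K$, and include independent standard normals $G_{0i}$ in $\mathcal F_0$. In round $l$, obtain $e_l$ by Gram–Schmidt from the vector

$$\hat\varphi_l:=\big(\varphi_l(a_i,f_i,G_{0i},g_{1i},\dots,g_{l-1,i})\big)_{i\le N},$$

and obtain $b_l$ by Gram–Schmidt from $r_l$. The rows $(a_i,f_i,G_{0i},g_{1i},\dots,g_{Ki})$ are i.i.d., so the law of large numbers gives $\|e_l-\hat\varphi_l\|=o_P(1)$. Also $r_j^Tb_l=\sqrt\delta\,\mathbf 1_{\{j=l\}}+o_P(1)$. By (2.4),

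$$\|\Gamma b_l-g_l-\sqrt\delta\,\hat\varphi_l\|=o_P(1).$$

Apply a minimizer for $F((a,G+v),f)$ to the coordinates $(a_i,V^T\zeta_i)$. The law of large numbers gives $F_N(z_i,f_i)\le F((a,G+v),f)+o_P(1)$. Lemma 2.2 completes the upper bound.

*Lower bound.* We may assume $\Lambda>0$. Fix $0<\theta<\Lambda$ and put $A(w):=N^{-1}\sum_iw_iz_iz_i^T$. We work on the event $\|z\|\le C$, which holds w.h.p. for a suitable constant $C$.

Let $\eta:=1/\log d$ and $T:=\lceil\log^3d\rceil$, and let $E_T$ be the Taylor polynomial of degree $T$ of the exponential function. For $t=1,\dots,T$, draw independent $\chi_{t1},\dots,\chi_{tT}\sim\mathcal N(0,I_{k+d})$ and compute

$$S_t:=\eta\sum_{\tau<t}A(w_\tau),\qquad y_{tj}:=E_T(S_t/2)\chi_{tj},\qquad\tilde\Pi_t:=\frac{\sum_jy_{tj}y_{tj}^T}{\sum_j|y_{tj}|^2},\qquad w_{ti}:=M\,\mathbf 1\{f_i>\theta z_i^T\tilde\Pi_tz_i\}.$$

Since $A$ is linear, this takes $O(T^3)$ products by $\Gamma$ and $\Gamma^*$. These include the products of $\Gamma$ with the last $d$ coordinates of each $y_{tj}$. So $\theta z_i^T\tilde\Pi_tz_i$ is a positive semidefinite form of trace $\theta$ in $(a_i,V^T\zeta_i)$. Lemma 2.4 gives, simultaneously for all $t$,

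$$\langle w_t,f\rangle-\theta\operatorname{tr}(\tilde\Pi_tA(w_t))=M\,\mathbb E_N(f-\theta z^T\tilde\Pi_tz)_+\ge\Lambda-\theta-o_P(1).\tag{2.7}$$

Let $\Pi_t:=e^{S_t}/\operatorname{tr}e^{S_t}$. We have $0\preceq S_t\preceq O(\log^2d)I$, so $E_T(S_t/2)=e^{S_t/2}(I+o(1))$ uniformly in $t$. Up to a scalar, the $y_{tj}$ are therefore Gaussian samples whose covariance lies between $(1-o(1))\Pi_t$ and $(1+o(1))\Pi_t$. We apply (2.5), and the corresponding bound on the fluctuation of the trace, to these $T$ samples. This shows that the expectation of $\mathbb E_N|z^T(\tilde\Pi_t-\Pi_t)z|$ tends to zero uniformly in $t$. Since $0\le w_{ti}\le M$,

$$\frac1T\sum_t\big|\operatorname{tr}\big((\tilde\Pi_t-\Pi_t)A(w_t)\big)\big|=o_P(1).\tag{2.8}$$

As in [1], the Golden–Thompson inequality gives

$$\log\operatorname{tr}e^{S_{t+1}}-\log\operatorname{tr}e^{S_t}\le\eta\operatorname{tr}(\Pi_tA(w_t))+O(\eta^2).$$

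Sum over $t$ and put $\bar w:=T^{-1}\sum_tw_t$. We obtain

$$\lambda_{\max}(A(\bar w))\le\frac1T\sum_t\operatorname{tr}(\Pi_tA(w_t))+O(1/\log d).$$

Together with (2.7) and (2.8), this yields $\langle\bar w,f\rangle>\theta\lambda_{\max}(A(\bar w))$ w.h.p. Then $\bar w\ne0$, and $\bar w/\lambda_{\max}(A(\bar w))$ is feasible in (2.3) with value above $\theta$. ■

In DRO the cost is a function of the whole scenario, so it is not independent of the Gaussian data. The next lemma reduces this case to the previous one. Its proof is in the appendix.

**Lemma 2.5** *Let $\xi\sim\mathcal N(0,I_d)$, let $f=f(\xi)$ take at most $J$ values, and let $0<\varepsilon<1$. There are $k$ and $C$, depending only on $J$ and $\varepsilon$, with the following property. For $d>k$ there are an orthogonal matrix $Q$ and random vectors $a\sim\mathcal N(0,I_k)$, $\zeta\sim\mathcal N(0,I_{d-k})$ such that:*

*(a) $\zeta$ is independent of $(a,f)$;*

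*(b) each function $\mathbb P(f=t\mid a=\cdot)$ is $1/\varepsilon$-Lipschitz;*

*(c) $Q\xi-(a,\zeta)=R_1+R_2$, where $R_1\sim\mathcal N(0,\tau I)$ with $\tau\le2\varepsilon^2$, $\|R_2\|\le\varepsilon$ and $\mathbb E|R_2|^4\le C$.*

**Theorem 2.1 (Limit of the packing problem)** *Let $\kappa>0$, let $f_d:\mathbb R^d\to[0,B]$ be measurable, and let $\xi,\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_d)$ vectors. Then*

$$F_N\big((\kappa,\xi_i),f_d(\xi_i)\big)-\Lambda\big((\kappa,\xi),f_d(\xi)\big)\to0\quad\text{in probability.}$$

**Proof.** Fix $\varepsilon$ and any subsequence of dimensions. Round $f_d$ to a fixed grid of mesh $\varepsilon$, call the result $f$, and apply Lemma 2.5 independently to each scenario.

By (b) and the Arzelà–Ascoli theorem, the conditional law of $f$ given $a$ converges along a further subsequence. Using additional independent randomness, we can thus construct $f'$ such that the law of $(a,f')$ does not depend on $d$, $\mathbb P(f'\ne f)\to0$, and $\zeta$ is independent of $(a,f')$.

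The empirical second moment matrix of $R_2$ has mean square Frobenius error at most $C/N$, and $R_1$ is Gaussian. Hence $\|Q\xi-(a,\zeta)\|=O(\varepsilon)$ under the true law, and w.h.p. under the empirical law. By (2.2) and Lemma 2.1(ii)–(iii), the two terms in the theorem are within $O(\varepsilon)+o_P(1)$ of

$$F_N\big((\kappa,a_i,\zeta_i),f_i'\big)\quad\text{and}\quad\Lambda\big((\kappa,a),f'\big),$$

respectively. The implied constants depend only on $\delta,\kappa,B$. The difference of these two quantities is $o_P(1)$ by Proposition 2.1. Since $\varepsilon$ and the subsequence were arbitrary, the theorem follows. ■

## 3 Discrete approximation of the mean–covariance DRO

### 3.1 Reduction to the packing problem

From now on $\Gamma$ has rows $\xi_i$. For $w\in\mathbb R^N_+$ put $\Delta(w):=(\langle w,1\rangle-1,\Gamma^*w)$, and consider the constraint

$$N^{-1}\sum_iw_i(\sqrt\gamma,\xi_i)(\sqrt\gamma,\xi_i)^T\preceq\gamma I.\tag{3.1}$$

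By its diagonal blocks and its $2\times2$ compressions, (3.1) implies

$$\langle w,1\rangle\le1,\qquad N^{-1}\sum_iw_i\xi_i\xi_i^T\preceq\gamma I,\qquad|\Gamma^*w|^2\le\gamma(1-\langle w,1\rangle).\tag{3.2}$$

Thus $w/N\in\mathcal P_N$ if and only if (3.1) holds and $\langle w,1\rangle=1$. W.h.p. every $w\ge0$ satisfying (3.1) has $w_i\le\gamma M$. On this event, the maximum of $\langle w,f\rangle$ under (3.1) equals $\gamma F_N((\sqrt\gamma,\xi_i),f_i)$.

For $|h|\le B\le L$ define

$$T_N^L(h):=\gamma F_N\big((\sqrt\gamma,\xi_i),h(\xi_i)+L\big)-L,\qquad T^L(h):=\gamma\Lambda\big((\sqrt\gamma,\xi),h(\xi)+L\big)-L.$$

**Lemma 3.1** *For bounded $h$, $T^L(h)\to\rho_\delta(h)$ as $L\to\infty$. For integrable $h$, any $Z$ as in (1.4), and any $q(Z)=c+s^TZ+Z^TYZ$ with $Y\succeq0$,*

$$\rho_\delta(h)\le c+\gamma\operatorname{tr}Y+\frac\gamma\delta\,\mathbb E\big(h(\xi)-q(Z)\big)_+.\tag{3.3}$$

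**Proof.** Inequality (3.3) follows from Lemma 2.1(i).

Suppose a positive semidefinite form $\hat Y$ in $(\sqrt\gamma,Z)$ majorizes $h+L$. Subtracting $L$ gives a feasible point of (1.4) with value $\gamma\operatorname{tr}\hat Y-L$. So $T^L(h)\ge\rho_\delta(h)$ by Lemma 2.1(i).

Conversely, take a feasible $q$ in (1.4) and replace $Y$ by $Y+\varepsilon I$. For all large $L$, $q+L$ is then a positive semidefinite form in $(\sqrt\gamma,Z)$. Let $L\to\infty$ and then $\varepsilon\to0$. ■

### 3.2 The threshold for the Slater type condition

We first describe the minimizer in (1.3). The proof is in the appendix.

**Lemma 3.2** *Let $0<\delta<1/2$ and $\gamma^*=\gamma^*(\delta)$. Then $(1+\sqrt\delta)^2<\gamma^*<\infty$, and the infimum in (1.3) is attained by a continuous function $\pi$. Put*

$$\psi:=\frac\pi{1-\pi},\qquad\omega:=\frac{\sqrt\delta}{\|\pi\|},\qquad z:=G-\omega\pi.$$

*There is $\sigma>0$ such that*

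$$(1+\psi)^2=\max\{1,\gamma^*+\sigma z\},\qquad\mathbb E[\pi z]=0,\qquad\mathbb E\psi^2=\delta,\tag{3.4}$$

$$\mathbb E[\psi z^2]\le\delta+\mathbb E\psi=\gamma^*\,\mathbb E\pi.\tag{3.5}$$

*Moreover, $\gamma^*(\delta)\to\infty$ as $\delta\uparrow1/2$, and $\gamma^*(\delta)=\infty$ for $\delta\ge1/2$.*

**Proposition 3.1** *If $\gamma<\gamma^*(\delta)$, then $\gamma\Lambda(\sqrt\gamma,1)<1$. If $\gamma\ge\gamma^*(\delta)$, then $\gamma\Lambda(\sqrt\gamma,1)\ge1$.*

**Proof.** *Let $\gamma<\gamma^*(\delta)$.* By homogeneity and Lemma 2.1(iii), $T^L(0)=L(\gamma\Lambda(\sqrt\gamma,1)-1)$. So it suffices to prove $\rho_\delta(0)<0$. Since $\rho_\delta$ is nonincreasing in $\delta$, the last sentence of Lemma 3.2 lets us assume $\delta<1/2$.

Take independent standard normals $G,G_1,\dots,G_m$. Displace them to $z=G-\omega\pi(G)$ and $z_j=(1+\psi(G))G_j$. By (3.4), the displacement has second moment matrix $\delta I$. Also by (3.4), the quadratic

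$$q:=-\gamma^*-\sigma z+\frac1m\sum_jz_j^2$$

satisfies $q\ge(1+\psi)^2(m^{-1}\sum_jG_j^2-1)$. Hence $\mathbb E(-q)_+\to0$ as $m\to\infty$, and (3.3) gives $\rho_\delta(0)\le\gamma-\gamma^*<0$.

*Let $\gamma\ge\gamma^*(\delta)$.* Take any displacement $(G,v)$ in $\mathbb R^m$ and a new standard normal $G'$. For $\beta$ in the unit ball of $\mathbb R^m$, put

$$G_\beta:=\beta^TG+(1-|\beta|^2)^{1/2}G'.$$

The map $\beta\mapsto-\mathbb E[v\,\pi(G_\beta)]/(\sqrt\delta\|\pi\|)$ is continuous. It sends the unit ball into itself, because $\|v\|\le\sqrt\delta$. Let $\beta$ be a fixed point, which exists by Brouwer's theorem, and evaluate $\pi,\psi,z$ at $G_\beta$.

For a unit vector $b$ put $\alpha:=b^T\beta$. Then $b^TG=\alpha G_\beta+G''$, where $G''\sim\mathcal N(0,1-\alpha^2)$ is independent of $G_\beta$. The fixed point equation gives

$$b^Tv=-\alpha\omega\pi+u,\qquad\mathbb E[\pi u]=0,\qquad\mathbb Eu^2\le\delta(1-\alpha^2).$$

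Thus $b^T(G+v)=\alpha z+G''+u$, and $\mathbb E[\pi\,b^T(G+v)]=0$ by (3.4). The inequality $\pi(y+u)^2\le\psi y^2+u^2$ holds for all real $y,u$. With (3.5) it gives

$$\mathbb E\big[\pi\,(b^T(G+v))^2\big]\le\alpha^2\,\mathbb E[\psi z^2]+(1-\alpha^2)(\mathbb E\psi+\delta)\le\gamma^*\mathbb E\pi.$$

So $W:=\pi/\mathbb E\pi$ has $\mathbb EW=1$ and $\mathbb E[W\hat Z\hat Z^T]\preceq\gamma I$, where $\hat Z=(\sqrt\gamma,G+v)$. If $\hat Y\succeq0$ and $\hat Z^T\hat Y\hat Z\ge1$ a.s., then $1\le\mathbb E[W\hat Z^T\hat Y\hat Z]\le\gamma\operatorname{tr}\hat Y$. Lemma 2.1(i) completes the proof. ■

**Theorem 3.1 (Sharp threshold for the discretized ambiguity set)** *Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_d)$ vectors, let $d/N\to\delta\in(0,\infty)$, and let $\gamma>0$ be fixed.*

*(i) If $\gamma<\gamma^*(\delta)$, then $\mathcal P_N=\emptyset$ w.h.p.*

*(ii) If $\gamma>\gamma^*(\delta)$, there is $\varepsilon_0\in(0,1]$, depending only on $\delta$ and $\gamma$, such that the following holds w.h.p. For every $y\in\mathbb R^{1+d}$ with $|y|\le\varepsilon_0$, some $w\in\mathbb R^N_+$ satisfies*

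$$\Delta(w)=y,\qquad N^{-1}\sum_iw_i\xi_i\xi_i^T\preceq(\gamma-\varepsilon_0)I.$$

**Proof.** (i) By Propositions 2.1 and 3.1, w.h.p. the maximum of $\langle w,1\rangle$ under (3.1) is less than one.

(ii) Here $\delta<1/2$. Apply the same two propositions with $\gamma^*$ in place of $\gamma$. By (3.2), there is $w^1\ge0$ with

$$\Delta(w^1)=o_P(1),\qquad N^{-1}\sum_iw^1_i\xi_i\xi_i^T\preceq\gamma^*I.$$

We need to correct $\Delta(w^1)$ in every direction with bounded weights. Let $g\in\mathbb R^N$ and $r\in\mathbb R^d$ be independent standard Gaussian vectors. Gordon's min-max inequality [8] gives

$$\mathbb E\min_{|s|=1}\max_{w\in[0,1]^N}\langle w,\Gamma s\rangle\ \ge\ \mathbb E\max_{w\in[0,1]^N}\big\{\langle w,g\rangle-\|w\|\,|r|/\sqrt N\big\}-O(N^{-1/2}).$$

Since $\delta<1/2$, the function $\pi_0:=\min\{\tau G_+,1/2\}$ satisfies $\mathbb E[\pi_0G]>\sqrt\delta\|\pi_0\|$ for small $\tau>0$. Taking $w_i=\pi_0(g_i)$ shows that the right side is eventually bounded below by a positive constant. By Gaussian concentration there are $c_0,C>0$ such that w.h.p. $\|\Gamma\|\le C$ and $\mathbb E_N(\Gamma s)_+\ge c_0|s|$ for all $s$.

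Put $\phi(c,s):=\mathbb E_N(c+\Gamma s)_+$. For $c\ge0$ we have $\phi\ge\max\{c_0|s|,\,c-C|s|\}$. For $c<0$ we have $\phi/2-c\ge(c_0|s|+|c|)/2$. Hence there are constants $M_1,\varepsilon_1>0$ such that

$$M_1\phi(c,s)-c\ge\varepsilon_1|(c,s)|\quad\text{for all }(c,s).$$

The left side is the support function of $\Delta([0,M_1]^N)$. This set therefore contains the ball of radius $\varepsilon_1$ about the origin.

Fix $\lambda\in(0,1)$ with $\lambda M_1C^2\le(\gamma-\gamma^*)/2$. Consider the vectors $(1-\lambda)w^1+\lambda w^2$ with $w^2\in[0,M_1]^N$. Their second moment matrices are at most $\frac12(\gamma+\gamma^*)I$, and w.h.p. their images under $\Delta$ cover the ball of radius $\lambda\varepsilon_1/2$. ■

Part (ii) is the Slater type condition of [4, Assumption 3.1] for these scenarios, with a constant that does not deteriorate with $d$.

Formula (1.3) has a simple reading. Minimized over the scale of $\pi$, the ratio is the spectral edge of a sample covariance matrix with independent weights proportional to $\pi$ [18]. The constraint is the condition, suggested by Gordon's inequality, for weights with that law to cancel the sample mean. Such weights depend on the data, so they could create an eigenvalue beyond the edge. Inequality (3.5) rules this out. The threshold lies strictly above the Marchenko–Pastur edge $(1+\sqrt\delta)^2$ and diverges at Wendel's ratio $\delta=1/2$.

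### 3.3 The limit of the two-stage DRO

The decision set and the cost may depend on $d$, subject to the following condition.

**Assumption 3.1** *The set $X$ is a nonempty subset of a ball of fixed radius in $\mathbb R^n$, with $n=o(d)$. The functions $h_x:=h(x,\cdot)$ are measurable. There are functions $H_d$ such that $\{H_d(\xi)\}$ is uniformly integrable for $\xi\sim\mathcal N(0,I_d)$, and*

$$|h_x|\le H_d,\qquad|h_x-h_{x'}|\le H_d\,|x-x'|\qquad\text{for all }x,x'\in X.$$

No convexity, and no continuity in $\xi$, is required. Both $\vartheta_N$ and $\rho_\delta$ commute with the addition of constants. It is therefore enough that the assumption holds after a function of $x$ alone is subtracted from $h$.

**Theorem 3.2 (Exact limit of the discretized two-stage DRO)** *In the setting of Theorem 3.1, let $\gamma>\gamma^*(\delta)$ and let Assumption 3.1 hold. Then*

$$\sup_{x\in X}\big|\vartheta_N(h_x)-\rho_\delta(h_x)\big|\to0\quad\text{in probability.}$$

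*Consequently, $\inf_X\vartheta_N(h_x)-\inf_X\rho_\delta(h_x)\to0$ in probability. Every optimal solution $x_N$ of the discretized problem satisfies $\rho_\delta(h_{x_N})\le\inf_X\rho_\delta(h_x)+o_P(1)$.*

**Proof.** *Step 1.* We show that there is $C=C(\delta,\gamma,B)$ such that w.h.p., for all $|h|\le B$ and $L\ge B$,

$$0\le T_N^L(h)-\vartheta_N(h)\le C/L.\tag{3.6}$$

The first inequality holds because $Np$ satisfies (3.1) for every $p\in\mathcal P_N$.

For the second, let $w\ge0$ satisfy (3.1), and put $t:=1-\langle w,1\rangle$ and $y:=\Delta(w)$. By (3.2), $|y|^2\le(1+\gamma)t$. If $y=0$, then $w/N\in\mathcal P_N$. Otherwise Theorem 3.1(ii) provides $w'$ with $\Delta(w')=-\varepsilon_0y/|y|$. The vector

$$w'':=\frac{\varepsilon_0w+|y|w'}{\varepsilon_0+|y|}$$

satisfies $w''/N\in\mathcal P_N$ and $|\langle w''-w,h\rangle|\le3B|y|/\varepsilon_0$. In both cases, with $C_1:=3B\sqrt{1+\gamma}/\varepsilon_0$,

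$$\langle w,h+L\rangle-L\le\vartheta_N(h)+C_1\sqrt t-Lt\le\vartheta_N(h)+C_1^2/(4L).$$

*Step 2.* The same estimate holds for the limit, in every dimension. Fix $d$ and $h$ with $|h|\le B$. Regard $h$ as a function of the first $d$ coordinates in dimension $d'\to\infty$, with $d'/N'\to\delta$.

Proposition 2.1, applied with $a=(\sqrt\gamma,\xi)$, gives $T_{N'}^L(h)\to T^L(h)$ for every $L\ge B$. By (3.6), $|T^L(h)-T^{L'}(h)|\le C/L$ whenever $L'\ge L$. Lemma 3.1 now gives

$$|T^L(h)-\rho_\delta(h)|\le C/L.\tag{3.7}$$

*Step 3.* Suppose that $H_d\le B$, and fix $L\ge B$. Theorem 2.1 applies to every sequence of points of $X$, and the quantities involved are bounded. Hence

$$\sup_{x\in X}\big|\mathbb ET_N^L(h_x)-T^L(h_x)\big|\to0.$$

In (2.3) the weight of any one scenario can be set to zero without losing feasibility. So replacing one scenario changes $T_N^L(h_x)$ by at most $\gamma M(B+L)/N$. By McDiarmid's inequality, a deviation of size $\varepsilon$ from the mean has probability at most $2e^{-cN\varepsilon^2}$, where $c>0$ does not depend on $x$ or $d$.

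Both $T_N^L(h_x)$ and $T^L(h_x)$ are $\gamma MB$-Lipschitz in $x$, and $X$ has $\varepsilon$-nets of size $e^{o(N)}$. A union bound gives

$$\sup_{x\in X}|T_N^L(h_x)-T^L(h_x)|=o_P(1).$$

Combine this with (3.6) and (3.7), and let $L\to\infty$.

*Step 4.* In general, replace $h_x$ by $h_x\mathbf 1\{H_d\le B\}$. Uniformly in $x$, this changes $\vartheta_N$ by at most $\gamma M\,\mathbb E_N[H_d\mathbf 1\{H_d>B\}]$ w.h.p. By (3.3), it changes $\rho_\delta$ by at most $(\gamma/\delta)\,\mathbb E[H_d\mathbf 1\{H_d>B\}]$. By uniform integrability and Markov's inequality, both changes are negligible as $B\to\infty$. The last two assertions follow from the uniform convergence. ■

Theorem 3.3 of [4] bounds the discretization error by a multiple of the covering radius of the scenarios. Theorem 3.2 determines that error up to $o_P(1)$ in a regime where the scenarios do not cover the space. The error can be large.

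**Example 3.1** Let $\gamma>\gamma^*(\delta)$ and $h(\xi):=d^{-1/2}\sum_{j\le d}(|\xi^{(j)}|-\mathbb E|G|)$, where $\xi^{(j)}$ are the coordinates of $\xi$ and $G$ is standard normal. This is a centred and rescaled newsvendor cost with equal overage and underage costs.

Under the sampling distribution $\mathbb Eh^2\le1$, so Theorem 3.2 applies. Taking $q=0$ in (3.3) gives $\vartheta_N(h)\le\gamma/\delta+o_P(1)$. On the other hand, the distribution with independent coordinates $\pm\sqrt\gamma$ belongs to $\mathcal P$ and has expected cost $\sqrt d\,(\sqrt\gamma-\mathbb E|G|)\to\infty$. The discretized set satisfies the Slater type condition with a dimension-free constant, yet it captures a vanishing fraction of the true worst-case value.

## Appendix

**Proof of Lemma 2.5.** Let $\varrho:=\sqrt{1-\varepsilon^2}$. Write $\xi=\varrho\xi'+\varepsilon\chi$, where $\xi'$ and $\chi$ are independent standard Gaussian vectors. Then $\xi-\xi'\sim\mathcal N(0,2(1-\varrho)I)$, and $2(1-\varrho)\le2\varepsilon^2$.

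For each value $t$ of positive probability, the function $p_t(y):=\mathbb P(f(\varrho y+\varepsilon\chi)=t)$ is smooth and positive, with

$$\nabla p_t(y)=\frac\varrho\varepsilon\,\mathbb E\big[\chi\,\mathbf 1\{f(\varrho y+\varepsilon\chi)=t\}\big].$$

In particular it is $1/\varepsilon$-Lipschitz. For any event $A$ of positive probability, $|\mathbb E[\chi\mid A]|^2\le2\log(1/\mathbb P(A))$, by Jensen's inequality applied to $e^{b^T\chi}$. So the score $S:=\nabla\log p_f(\xi')$ satisfies

$$\mathbb E|S|^4\le4\varepsilon^{-4}\sum_t\mathbb E\big[p_t(\xi')\log^2p_t(\xi')\big]\le4J\varepsilon^{-4}=:C.$$

Let $Q$ diagonalize $\mathbb E[SS^T]$, with eigenvalues in decreasing order, and let $k:=\lceil\sqrt C/\varepsilon^2\rceil$. Write $Q\xi'=(a,y)$ with $a\in\mathbb R^k$, and let $S_2$ consist of the last $d-k$ coordinates of $QS$. Since $\operatorname{tr}\mathbb E[SS^T]\le\sqrt C$, we have $\|S_2\|\le\varepsilon$. Averaging $p_t$ over $y$ proves (b).

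We use Föllmer's drift in the following form [11]. Let the law of a path $(\beta_s)_{0\le s\le1}$ have density $p(\beta_1)$ with respect to Wiener measure, where $p$ is smooth, positive and bounded, with bounded gradient. Put $u_s:=\mathbb E[\nabla\log p(\beta_1)\mid\beta_r,\,r\le s]$. Then $\beta_s-\int_0^su_r\,dr$ is a standard Brownian motion.

Realize $y$ as $\beta_1$ for a Brownian motion $\beta$ whose bridge is independent of everything else. Given $a$ and $f=t$, the path has density proportional to $p_t(Q^T(a,\beta_1))$. Its drift is therefore

$$u_s=\mathbb E[S_2\mid a,f,\ \beta_r\text{ for }r\le s].$$

Hence $\zeta:=y-\int_0^1u_s\,ds$ is standard Gaussian conditionally on $(a,f)$, which proves (a).

Finally put $R_1:=Q(\xi-\xi')$ and $R_2:=(0,\int_0^1u_s\,ds)$. Jensen's inequality gives $\|R_2\|\le\|S_2\|\le\varepsilon$ and $\mathbb E|R_2|^4\le C$, which proves (c). ■

**Proof of Lemma 3.2.** *Step 1: existence.* For $\pi\ge0$ we have $\mathbb E[\pi G]\le\|\pi\|\,\|G_+\|=\|\pi\|/\sqrt2$. Equality requires $\pi$ to be a multiple of $G_+$, which is impossible for a bounded nonzero $\pi$. Hence $\gamma^*(\delta)=\infty$ for $\delta\ge1/2$.

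For $\delta<1/2$ and small $\tau>0$, the function $\pi_0=\min\{\tau G_+,1/2\}$ satisfies the constraint strictly, because $\pi_0/\tau\to G_+$ in $L^2$. So $\gamma^*<\infty$.

The set $\{0\le\pi\le1:\sqrt\delta\|\pi\|\le\mathbb E[\pi G]\}$ is weakly compact in $L^2$, and $\mathbb E[\pi/(1-\pi)]$ is weakly lower semicontinuous. Along a minimizing sequence, $\mathbb E\pi$ stays bounded away from zero. Thus the infimum is attained. If $\gamma^*(\delta)$ stayed bounded as $\delta\uparrow1/2$, the same compactness would give a nonzero feasible $\pi$ at $\delta=1/2$, a contradiction.

A feasible $\pi$ is not constant. Jensen's inequality therefore gives

$$\gamma^*>\frac\delta{\mathbb E\pi}+\frac1{1-\mathbb E\pi}\ge(1+\sqrt\delta)^2.$$

*Step 2: optimality conditions.* The minimizer also minimizes the convex functional $\mathbb E[\pi/(1-\pi)]-\gamma^*\mathbb E\pi$ subject to $\sqrt\delta\|\pi\|-\mathbb E[\pi G]\le0$. Since $\pi_0$ is a Slater point, there is a Lagrange multiplier $\sigma\ge0$.

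The gradient of the constraint at $\pi$ is $-z$. Pointwise minimization therefore gives $(1+\psi)^2=\max\{1,\gamma^*+\sigma z\}$. If $\sigma=0$, then $\pi$ would be constant, so $\sigma>0$. The constraint is then active, which means $\mathbb E[\pi z]=0$.

Multiply the pointwise identity by $\pi$ and take expectations. This gives $\mathbb E[\psi(1+\psi)]=\gamma^*\mathbb E\pi=\delta+\mathbb E\psi$, and (3.4) follows.

The identity also shows that $\pi$ and $\psi$ are nondecreasing Lipschitz functions of $z$. Since $G=z+\omega\pi$, each of $z,\pi,\psi$ is a Lipschitz function of $G$.

*Step 3: proof of (3.5).* Let primes denote derivatives in $G$, and put $y:=1+\psi$ and $\kappa:=\omega\sigma$. On $\{\pi>0\}$ we have $y^2=\gamma^*+\sigma z$ and $\pi=1-1/y$. Differentiating these relations and $z=G-\omega\pi$ gives

$$z'=\frac{2y^3}{2y^3+\kappa},\qquad\psi'=\frac{\sigma z'}{2y}.$$

On this set $z$ has the sign of $y-\sqrt{\gamma^*}$. Since $\mathbb E[\pi z]=0$, we have, whenever the expectation exists,

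$$\mathbb E[\pi z\,\phi(y)]=\mathbb E\big[\pi z\big(\phi(y)-\phi(\sqrt{\gamma^*})\big)\big].$$

This is nonnegative for increasing $\phi$ on $(1,\infty)$ and nonpositive for decreasing $\phi$. In particular $\mathbb E[\pi z\psi]\ge0$. Gaussian integration by parts then gives

$$\mathbb E[\psi z^2]=\mathbb E[\psi zG]-\omega\,\mathbb E[\pi z\psi]\le\mathbb E[\psi'z+\psi z'].$$

It remains to show that

$$\mathbb E\big[\psi'z-\psi(1-z')\big]\le\delta.\tag{A.1}$$

The integrand vanishes almost everywhere on $\{\pi=0\}$.

Suppose $\kappa\le16$. On $\{\pi>0\}$,

$$\frac{\psi'}\pi=\frac\sigma{(y-1)(2+\kappa y^{-3})}.$$

The denominator has derivative $2+\kappa(3-2y)y^{-4}\ge2-\kappa/16>0$. So $\psi'/\pi$ is decreasing in $y$, and $\mathbb E[\psi'z]\le0$. Since $z'\le1$, (A.1) follows.

Suppose $\kappa>16$. Because $\gamma^*\ge1$,

$$\psi'z=z'\,\frac{y^2-\gamma^*}{2y}\le z'\psi,$$

so the integrand in (A.1) is at most $\psi(2z'-1)$. If $0<\psi\le1$, then $2y^3\le16<\kappa$, so $z'<1/2$ and the integrand is nonpositive. If $\psi>1$, it is at most $\psi\le\psi^2$. Hence the expectation is at most $\mathbb E\psi^2=\delta$. ■
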